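# The Shadows of the Value Function Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which shapes can appear when the space of value functions of a finite Markov decision process is projected to a few dimensions. Dadashi et al. (2019) proved that this space is a possibly non-convex polytope. Our main result is a converse: every polytope in $\mathbb R^d$ that is the closure of its connected interior is exactly the set of value differences at $d+1$ states of a two-action MDP. In the plane we classify all affine images of value function polytopes. We also prove that exact realization needs a long horizon: some quadrilaterals force the discount factor arbitrarily close to one, whatever the number of states. In contrast, every discount factor in $(0,1)$ suffices to approximate every compact connected set.

## 1 Introduction

The value functions of the stationary policies of a finite Markov decision process (MDP) form a connected polytope $\mathcal V$ (Dadashi et al., 2019). Later work located its boundary and described it by half-spaces (Wu & De Loera, 2022; Wang et al., 2022). These results all give properties that $\mathcal V$ must have. They leave open how much more could be true.

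In most MDPs, $\mathcal V$ is observed only through a few linear measurements, such as the returns from several initial distributions or the differences between several action values. We call the set of attainable measurements a *shadow* of $\mathcal V$. Every shadow is a connected polytope. The two-state pictures of Dadashi et al. suggest much more, since they have no holes and are only mildly non-convex. We show that almost nothing more holds in general.

**Universality.** Every polytope that is the closure of its connected interior is exactly a shadow. Spirals, polygons with holes and knotted solid tori all occur.

**A lower bound on the discount.** If the quadrilateral with vertices $(0,0),(1,0),(c,c),(0,1)$, where $0<c<1/2$, is a shadow, then $\gamma\ge 1-2c$. No fixed discount factor is therefore universal, although each is universal up to an arbitrarily small error.

**Classification in the plane.** The planar shadows are precisely the points, the segments, the polygons with connected interior, and one further family that we call bow ties.

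The main obstacle is the line theorem of Dadashi et al.: changing the policy at one state moves the value function along a straight line. We therefore cannot let one parameter trace a curve through the target shape. We need many independent parameters, and the outcome must stay in the target for every joint setting of them.

## 2 Preliminaries

An MDP $\langle\mathcal S,\mathcal A,r,P,\gamma\rangle$ has finitely many states and actions, and $\gamma\in[0,1)$. A stationary, possibly randomized, policy $\pi$ has value $V^\pi=(I-\gamma P^\pi)^{-1}r_\pi$, and $\mathcal V$ is the set of these vectors. An MDP is *acyclic* if its only cycle is the loop at an absorbing state with zero reward.

We use two results of Dadashi et al. (2019).

- *Line theorem* (their Theorem 1). The values of the policies that agree with a given policy at all states but one form a line segment.
- *Polytope theorem* (their Theorem 3 and Lemma 1). The set $\mathcal V$ is a connected finite union of convex polytopes.

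### 2.1 Polytopes and Shadows

**Definition 1 (Solid polytope).** A set $X\subset\mathbb R^d$ is a *solid polytope* if it is a nonempty finite union of $d$-dimensional convex polytopes and its interior is connected.

**Definition 2 (Shadow).** A *shadow* of an MDP is the image of $\mathcal V$ under an affine map to $\mathbb R^d$. The *relative values* at states $o_0,\dots,o_d$ form the shadow
$$\big\{\big(V^\pi(o_1)-V^\pi(o_0),\dots,V^\pi(o_d)-V^\pi(o_0)\big):\pi\text{ a policy}\big\}.$$

The reference state $o_0$ is needed for universality. The set of raw values at $d$ states always has a point that dominates all others, namely the one given by $V^*$.

### 2.2 Blocks and Circuits

We assemble MDPs from components whose rewards depend on an input.

**Definition 3 (Block).** A *block* with $d'$ inputs and $d$ outputs has a finite set $\Sigma$ of states, each with a finite nonempty set of actions. Each pair $(s,a)$ has a linear form $\rho_{s,a}$ on $\mathbb R^{d'}$ and a nonnegative row vector $p_{s,a}\in\mathbb R^\Sigma$ with sum less than one. Given an input $x$ and a policy $\pi$, the values $v\in\mathbb R^\Sigma$ are the unique solution of
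$$v(s)=\sum_a\pi(a\mid s)\big(\rho_{s,a}(x)+p_{s,a}v\big).$$
The output is a fixed linear function of $(x,v)$, so it equals $T(\pi)x$ for a $d\times d'$ matrix $T(\pi)$. The set of all $T(\pi)$ is the *family* of the block. A set of matrices is *realizable* if it is the family of a block.

A block is *acyclic* if the edges $s\to s'$ with $p_{s,a}(s')>0$ for some $a$ form no cycle or loop. A single matrix is realizable with $\Sigma=\emptyset$.

**Lemma 1.** *If $\mathcal F$ and $\mathcal G$ are realizable, then so are $\{\operatorname{diag}(A,B):A\in\mathcal F,B\in\mathcal G\}$ and, when the sizes match, $\{BA:A\in\mathcal F,B\in\mathcal G\}$. Both operations preserve acyclicity.*

**Lemma 2.** *A set $X\subset\mathbb R^d=\mathbb R^{d\times1}$ is a shadow if and only if it is realizable. It is then the set of relative values of a two-action MDP. If its block is acyclic, the MDP can be taken acyclic with any prescribed $\gamma\in(0,1)$.*

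The simplest nonconstant block is a *gate*. It has one state, no transitions, and two actions with rewards $0$ and $x$. It multiplies its input by a number $t\in[0,1]$ chosen by the policy.

**Definition 4 (Circuit).** A *circuit* with $n\ge1$ gates is a map on $[0,1]^n$ of the form
$$\Phi(t)=C_n\operatorname{diag}(t_n,I)\,C_{n-1}\cdots C_1\operatorname{diag}(t_1,I)\,C_0,$$
where the $C_l$ are constant matrices of compatible sizes.

By Lemma 1, the image of a circuit is the family of an acyclic block. Each parameter of a circuit is used only once, and it multiplies only one number.

The proofs are collected in Appendix C.

## 3 The Space of Shadows

### 3.1 Approximate Shape from Acyclic MDPs

We first show that connectedness is the only property of shadows that survives approximation.

**Theorem 1 (Approximate universality).** *Let $X\subset\mathbb R^d$ be nonempty, compact and connected. For every $\varepsilon>0$ and $\gamma\in(0,1)$, there is an acyclic two-action MDP with discount $\gamma$ whose set of relative values at some $d+1$ states is within Hausdorff distance $\varepsilon$ of $X$.*

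The proof starts from a circuit that transmits either of two signals, but never both.

**Lemma 3 (Exclusion).** *Let $\delta=1/m$ for a positive integer $m$. There is a circuit $\Psi$ with values in $\mathbb R^{2\times2}$ such that $\Psi(\mathbf 0)=\operatorname{diag}(1,0)$ and $\Psi(\mathbf 1)=\operatorname{diag}(0,1)$. Every $\Psi(t)$ has off-diagonal entries in $[0,\delta]$ and diagonal entries $\alpha,\tau\in[0,1]$ with $\alpha\tau\le\delta^2$.*

If we substitute $\Psi$ for every gate of another circuit, that circuit can act only after an extra signal has been switched off. Repeating the substitution forces any number of moves to happen in order. Define the *staircase*
$$\Gamma_n=\{\operatorname{diag}(1,\dots,1,\tau,0,\dots,0):\tau\in[0,1]\}\subset\mathbb R^{n\times n},$$
where $\tau$ may occupy any position.

**Lemma 4.** *For every $n\ge1$ and $\varepsilon>0$, there is a circuit $\Phi$ with $\Phi(\mathbf 0)=0$ and $\Phi(\mathbf 1)=I$, all of whose values are within $\varepsilon$ of $\Gamma_n$.*

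An affine map turns the staircase into any axis-parallel path. This gives the following statement, from which Theorem 1 follows.

**Proposition 1.** *Let $U\subset\mathbb R^{d\times d'}$ be open and connected, and let $O_1,\dots,O_k$ be nonempty open subsets of $U$. There is a circuit whose image lies in $U$ and meets every $O_i$.*

### 3.2 Exact Shape from Recurrence

We now state our main result.

**Theorem 2 (Universality).** *For every solid polytope $X\subset\mathbb R^d$, there is a two-action MDP with states $o_0,\dots,o_d$ whose set of relative values is exactly $X$.*

**Corollary 1.** *Every connected finite simplicial complex is homotopy equivalent to a shadow.*

Proposition 1 lets us travel through the interior of $X$ and visit each of its convex pieces. We would like to inflate the current point to a whole piece on arrival. Near the boundary of $X$, however, any fixed error would be too large. The errors must shrink to zero as the inflation becomes complete.

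We achieve this with a gate that carries $k$ additional signals, called *flags*. Flag $i$ passes almost fully only when the gate is almost at a prescribed setting $t_i$. Write $E_i=e_ie_i^\top\in\mathbb R^{k\times k}$.

**Lemma 5 (Switch).** *Let $t_1,\dots,t_k\in[0,1]$ and $\varepsilon>0$. There is a realizable family of $(k+1)\times(k+1)$ matrices with the following properties.*

1. *It contains $\operatorname{diag}(t_i,E_i)$ for every $i$.*
2. *For each member $T$ there are an index $i$ and numbers $\theta,\tau\in[0,1]$ such that*
$$\|T-\operatorname{diag}(\tau,\theta E_i)\|\le\varepsilon(1-\theta),\qquad\theta\,|\tau-t_i|\le\varepsilon(1-\theta).$$

The states of the switch are the vertices of a cube. Playing action $i$ everywhere preserves coordinate $i$ forever, so a small reward accumulates for a long time. A slight deviation destroys this effect. The factor $1-\theta$ in both error bounds is the essential feature, and it survives substitution into a circuit.

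**Proposition 2.** *Let $\Phi$ be a circuit with values in $\mathbb R^{d\times d'}$, let $A_1,\dots,A_k$ be points of its image, and let $\varepsilon>0$. There is a realizable family $\mathcal T$ of $(d+k)\times(d'+k)$ matrices that contains every $\operatorname{diag}(A_i,E_i)$ and has the following property. For each $T\in\mathcal T$ there are an index $i$, a number $\lambda\in[0,1]$ and a point $A$ in the image of $\Phi$ such that*
$$\big\|T-\operatorname{diag}\big(\lambda A_i+(1-\lambda)A,\ \lambda E_i\big)\big\|\le\varepsilon(1-\lambda),\qquad\lambda\|A-A_i\|\le\varepsilon(1-\lambda).$$

We use flag $i$ to inflate the $i$-th piece. We state the result for matrices because Section 3.4 needs that generality. Theorem 2 is the case $d'=1$.

**Proposition 3.** *Let $K_1,\dots,K_k\subset\mathbb R^{d\times d'}$ be full-dimensional convex polytopes whose union $X$ has connected interior. Let $b_1,\dots,b_k\in\mathbb R^{d'}$ be nonzero. There are matrices $A_i\in\operatorname{int}K_i$ and a realizable family $\mathcal F$ such that*
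$$\bigcup_{i=1}^k\big(K_i\cap\{A_i+yb_i^\top:y\in\mathbb R^d\}\big)\subset\mathcal F\subset X.$$

### 3.3 A Lower Bound on the Discount Factor

The switch uses cycles and a discount factor close to one. Both are necessary, even for quadrilaterals. For $0<c<1/2$, let $Q_c$ be the non-convex quadrilateral with consecutive vertices $(0,0),(1,0),(c,c),(0,1)$.

**Theorem 3.** *If $Q_c$ is a shadow of an MDP with discount $\gamma$, then $\gamma\ge1-2c$. No $Q_c$ is a shadow of an acyclic MDP.*

The bound holds for any number of states and actions. At the tip $(1,0)$, single-state changes must move the shadow almost horizontally, and at the tip $(0,1)$ almost vertically. The horizon limits how far these directions can turn between two policies.

### 3.4 Shadows in the Plane

Shadows can have disconnected interior, as the self-intersecting examples of Dadashi et al. show. In the plane we can say exactly how.

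**Definition 5 (Bow tie).** Let $C\subset\mathbb R^2$ be a closed convex cone with angle strictly between $0$ and $\pi$. A *fan over $C$* is a finite union of nondegenerate triangles with a vertex at $0$, such that the cones they generate have union $C$. A *bow tie* is a translate of $X_+\cup(-X_-)$, where $X_+$ and $X_-$ are fans over the same cone.

**Theorem 4 (Planar classification).** *A subset of $\mathbb R^2$ is a shadow if and only if it is a point, a segment, a solid polytope or a bow tie.*

Thus the interior of a planar shadow has at most two components. For example, three squares joined corner to corner along a line form a connected polytope that is not a shadow. The connectivity hypothesis of Theorem 2 therefore cannot be weakened to connectedness of $X$.

## 4 Related Work

**The value function polytope.** Wu & De Loera (2022) placed the boundary of $\mathcal V$ in an explicit hyperplane arrangement. Wang et al. (2022) described $\mathcal V$ by unions and intersections of half-spaces, extended this to robust MDPs, and asked how non-convex the robust value space can be. Anderson & Montúfar (2026) gave a semi-algebraic description under partial observability. Bellemare et al. (2019) studied the optimization of signed linear functionals over $\mathcal V$, which concerns its one-dimensional shadows. We know of no earlier result that realizes prescribed non-convex polytopes or classifies shadows.

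**Converse theorems.** Lehrer et al. (2015) characterized the optimal value as a function of the discount factor, whereas we vary the policy. Alefeld et al. (1998) obtained arbitrary semi-algebraic sets as projections of solution sets of interval linear systems with dependent coefficients. Such dependence is unavailable here: each policy parameter occurs in only one row of the Bellman equation, and the system is always nonsingular.

**Polynomial images.** Fernando & Ueno (2024) proved that a finite union of full-dimensional convex polytopes is a polynomial image of a ball exactly when it is connected by analytic paths. Our plan of following a path and filling the convex pieces is in the spirit of their construction. Their maps, however, are not subject to the line theorem.

**Ingredients.** Lemma 3 adapts the slow convergence of alternating projections between nearly parallel lines (Deutsch, 2001, Chapter 9). Lemma 5 uses the separation of time scales in nearly decomposable Markov chains (Simon & Ando, 1961).

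## 5 Discussion and Concluding Remarks

For shadows with connected interior, the polytope theorem cannot be improved: a shadow that is the closure of its connected interior is a solid polytope, and every solid polytope occurs. The further restrictions we found concern pinch points and the horizon, and approximation removes both.

Three questions remain. Our constructions use very many states, and we have no good bound on the number required. We have not classified the shadows with disconnected interior in dimension three or more. Finally, we do not know whether the bound in Theorem 3 is attained.

## References

Alefeld, G., Kreinovich, V., and Mayer, G. The shape of the solution set for systems of interval linear equations with dependent coefficients. *Mathematische Nachrichten* 192:23–36, 1998.

Anderson, R. A. and Montúfar, G. The value function semi-algebraic set in partially observable Markov decision processes. arXiv:2606.03048, 2026.

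Bellemare, M. G., et al. A geometric perspective on optimal representations for reinforcement learning. arXiv:1901.11530, 2019.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Dadashi, R., Ali Taïga, A., Le Roux, N., Schuurmans, D., and Bellemare, M. G. The value function polytope in reinforcement learning. *ICML*, 2019.

Deutsch, F. *Best Approximation in Inner Product Spaces*. Springer, 2001.

Fernando, J. F. and Ueno, C. On polynomial images of a closed ball. arXiv:2401.12579, 2024.

Hurewicz, W. and Wallman, H. *Dimension Theory*. Princeton University Press, 1941.

Lehrer, E., Solan, E., and Solan, O. N. The value functions of Markov decision processes. arXiv:1511.02377, 2015.

Rourke, C. P. and Sanderson, B. J. *Introduction to Piecewise-Linear Topology*. Springer, 1972.

Simon, H. A. and Ando, A. Aggregation of variables in dynamic systems. *Econometrica* 29:111–138, 1961.

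Wang, K., Kumar, N., Zhou, K., Hooi, B., Feng, J., and Mannor, S. The geometry of robust value functions. *ICML*, 2022.

Wu, Y. and De Loera, J. A. Geometric policy iteration for Markov decision processes. *KDD*, 2022.

# Appendix

## A Details of the Blocks

**A.1 The exclusion circuit.** Let $\delta=1/m$. On input $(z_0,g)$, start with $z=z_0$ and $y=0$. For $j=1,\dots,m^2$, perform
$$z\leftarrow z+t_j(\delta g-z),\qquad\text{and then}\qquad(z,y)\leftarrow(z-t_j'z,\ y+\delta t_j'z).$$
The output is $(z,y)$. Each of the two updates uses one gate.

**A.2 The switch.** Let $\Sigma=\{\pm1\}^m$ with $m>k$. Put $\omega=2^{-m}$ and $\beta=1-\omega^3$. Let $\mathbb E$ denote the uniform average over $\Sigma$, and let $\chi_j(s)=s_j$ for $j\le k$. Define
$$s^+=(1,\dots,1,1),\qquad s^-=(1,\dots,1,-1),\qquad\psi=\mathbb 1_{s^+}-\mathbb 1_{s^-}.$$

The input is $(g,f)\in\mathbb R\times\mathbb R^k$, and every state has the actions $1,\dots,k$. For action $j$ in state $s$:

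- the reward is $t_j\psi(s)g+\omega^2\chi_j(s)f_j$;
- the row $p_{s,j}$ is $\beta$ times the uniform distribution on $\{s':s_j'=s_j\}$.

The output is $(y,\omega\hat v)\in\mathbb R\times\mathbb R^k$, where $y=\tfrac12\big(v(s^+)-v(s^-)\big)$ and $\hat v_j=\mathbb E[\chi_jv]$.

**A.3 The thin bow tie.** Let $0<\delta<1$ and $\beta=\sqrt{1-\delta^2}$. There are two states and one input $x$. The two actions of state 1 have right-hand sides $-x$ and $\delta x+\beta v_2$. Those of state 2 have right-hand sides $0$ and $\beta v_1$. The output map is the linear map that sends $(1,\beta)/\delta$ to $e_1$ and $(1,0)$ to $e_2$.

## B Notation and Supplementary Facts

Vectors carry the Euclidean norm and matrices the corresponding operator norm. We write $|p|$ for the sum of a nonnegative row vector.

**(F1)** Circuits are closed under products (with disjoint sets of gates) and under $\Phi\mapsto\operatorname{diag}(\Phi,I)$, since permutations of coordinates can be absorbed into the constant matrices. They are therefore closed under $\Phi\mapsto A+B\Phi C$ for constant $A,B,C$. In particular, an update $z\mapsto z+t(g^\top z)u$ with fixed $g,u$ is a circuit.

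**(F2)** Every convex polytope $\operatorname{conv}\{y_1,\dots,y_m\}\subset\mathbb R^{d\times1}$ is realizable. Start from $e_1\in\mathbb R^m$, and let gate $l$ move a fraction $t_l$ of coordinate $l$ to coordinate $l+1$. This produces exactly the probability vectors. Then multiply by $[y_1,\dots,y_m]$.

**(F3)** The common real zeros of two coprime polynomials in $n$ variables form a set of dimension at most $n-2$ (see Bochnak et al., 1998, Section 2.8, for the dimension of real algebraic sets). Removing a set of dimension at most $n-2$ does not disconnect a connected open subset of $\mathbb R^n$ (Hurewicz & Wallman, 1941, Chapter IV). Hence removing finitely many such zero sets from $(0,1)^n$ leaves a connected dense set.

## C Proofs

### Proof of Lemma 1

For $\operatorname{diag}(A,B)$, take the disjoint union of the blocks.

For the product, let the first block have states $\Sigma$, values $v$ and output $Cx+C'v$. Let the second have data $\rho'_{s,a},p'_{s,a}$, and values $w$ when given that output as input. Its rewards then depend on $v$ with arbitrary signs, which we remove by a change of variables.

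Put $\sigma(v)=\frac1{2|\Sigma|}\sum_sv(s)$, or $\sigma=0$ if $\Sigma$ is empty. Put $\tilde w=\kappa w+\sigma(v)\mathbf 1$ with $\kappa>0$. The equations for $w$ are equivalent to
$$\tilde w(s)=\sum_a\pi(a\mid s)\Big(\kappa\rho'_{s,a}(Cx)+\kappa\rho'_{s,a}(C'v)+(1-|p'_{s,a}|)\,\sigma(v)+p'_{s,a}\tilde w\Big).$$
For small $\kappa$, the coefficients of $v$ are nonnegative. The coefficients of $(v,\tilde w)$ sum to at most $(1+|p'_{s,a}|)/2+O(\kappa)<1$.

So $(v,\tilde w)$ are the values of a block, and the final output is linear in $(x,v,\tilde w)$. A policy of this block is a pair of policies of the original blocks. All new edges lead from the second block to the first, so no cycle is created. ∎

### Proof of Lemma 2

An MDP with an affine output map is a block with $p_{s,a}=\gamma P(\cdot\mid s,a)$ and $\rho_{s,a}(x)=r(s,a)x$.

Conversely, take a block with family $X$ and fix $x=1$. Write $H_{s,a}(v)=\rho_{s,a}(1)+p_{s,a}v$. The attainable value vectors are exactly those satisfying $v(s)\in\operatorname{conv}_aH_{s,a}(v)$ for every $s$.

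*Two actions.* Suppose that $s$ has at least three actions. Add a state $s'$ with two actions, given by $\lambda H_{s,1}$ and $\lambda H_{s,2}$, where $\lambda>1$ is close enough to $1$ that their row sums stay below one. At $s$, replace actions 1 and 2 by one action with right-hand side $v(s')/\lambda$. This preserves acyclicity and the attainable values on the old states. Repeat until each state has at most two actions.

*Output states.* Let $\ell_1(v),\dots,\ell_d(v)$ be the outputs, which are affine in $v$, and let $\ell_0=0$. With $\sigma$ as in Lemma 1, add one-action states $o_0,\dots,o_d$ satisfying $v(o_j)=\kappa\ell_j(v)+\sigma(v)$. For small $\kappa>0$ these rows are admissible, and $v(o_j)-v(o_0)=\kappa\ell_j(v)$.

*Discount.* In the acyclic case, choose integer heights $h(s)$ that strictly decrease along edges and are equal on $o_0,\dots,o_d$. Replacing each $v(s)$ by $\gamma^{h(s)}v(s)$ makes all row sums at most the prescribed $\gamma$. In the general case, choose any $\gamma\in(0,1)$ that is at least every row sum.

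Set $P(\cdot\mid s,a)=p_{s,a}/\gamma$, and send the remaining probability to an absorbing state with zero reward. Duplicate the action of each one-action state. The relative values now form a positive multiple of $X$, and rescaling all rewards makes them equal to $X$. ∎

### Proof of Lemma 3

Use the circuit of Appendix A.1. At every stage we can write
$$z=\alpha z_0+\delta\zeta g,\qquad y=\delta\alpha'z_0+\tau g,$$
starting from $\alpha=1$ and $\zeta=\alpha'=\tau=0$.

The first update of round $j$ multiplies $\alpha$ by $1-t_j$ and replaces $\zeta$ by $(1-t_j)\zeta+t_j$. The second moves the amount $t_j'\alpha$ from $\alpha$ to $\alpha'$, adds $\delta^2t_j'\zeta$ to $\tau$, and multiplies $\zeta$ by $1-t_j'$. Hence $\alpha,\alpha',\zeta\in[0,1]$ throughout.

Let $u=\sum_jt_j'\le m^2$. At the end, $0\le\tau\le\delta^2u\le1$ and $\alpha\le e^{-u}$. Therefore $\alpha\tau\le\delta^2ue^{-u}\le\delta^2$.

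If all gates equal $0$, the output is $(z_0,0)$. If all equal $1$, the first update erases $z_0$, and each round adds $\delta^2g$ to $y$ and ends with $z=0$. The output is then $(0,g)$. ∎

### Proof of Lemma 4

We use induction on $n$. For $n=1$, take a single gate. Suppose that $\Phi$ has $N$ gates and satisfies the lemma for $n$ with accuracy $\varepsilon/2$.

Add a coordinate $z$ that bypasses all constant matrices of $\Phi$. Replace gate $l$ by an independent copy $\Psi_l$ of $\Psi$, acting on $z$ and the coordinate of that gate. Call the result $\Phi'$, with $z$ listed first, and put
$$\Phi''=\operatorname{diag}(1,0)+\operatorname{diag}(-1,I)\,\Phi'.$$
By (F1), $\Phi''$ is a circuit. It is a polynomial function of the matrices $\Psi_1,\dots,\Psi_N$, and this polynomial does not depend on $\delta$. At diagonal arguments $\operatorname{diag}(\alpha_l,\tau_l)$ its value is
$$\operatorname{diag}\Big(1-\prod_l\alpha_l,\ \Phi(\tau_1,\dots,\tau_N)\Big).\tag{1}$$
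In particular, $\Phi''(\mathbf 0)=0$ and $\Phi''(\mathbf 1)=I$.

Suppose that $\alpha_l,\tau_l\in[0,1]$ and $\alpha_l\tau_l=0$ for all $l$. Then either every $\tau_l$ is zero, so that $\Phi(\tau)=0$, or $\prod_l\alpha_l=0$. In both cases (1) is within $\varepsilon/2$ of $\Gamma_{n+1}$.

By Lemma 3, each actual $\Psi_l$ is within $2\delta$ of a diagonal matrix of this kind. Polynomials are uniformly continuous on bounded sets, so a small enough $\delta$ completes the induction. ∎

### Proof of Proposition 1

Since $U$ is open and connected, it contains a polygonal path with axis-parallel edges that visits every $O_i$. Let $M_0,\dots,M_n$ be its vertices. Each edge changes one matrix entry, so $M_j-M_{j-1}=u_jg_j^\top$ for some vectors $u_j,g_j$. The affine map
$$\Lambda(D)=M_0+[u_1,\dots,u_n]\,D\,[g_1,\dots,g_n]^\top$$
sends $\Gamma_n$ onto the path.

Take $\Phi$ from Lemma 4. Its image is connected and contains $0$ and $I$, so its trace takes every value in $[0,n]$. The trace parametrizes $\Gamma_n$ by arc length. Hence every point of $\Gamma_n$ is within $(n+1)\varepsilon$ of the image of $\Phi$. For small $\varepsilon$, the image of the circuit $\Lambda\circ\Phi$ therefore lies in $U$ and meets every $O_i$. ∎

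### Proof of Theorem 1

Let $U$ be the open $\varepsilon$-neighbourhood of $X$, which is connected. Let the $O_i$ be the open balls of radius $\varepsilon/2$ about the points of a finite $\varepsilon/2$-net of $X$. Apply Proposition 1 with $d'=1$, and then Lemma 2. ∎

### Proof of Lemma 5

Use the block of Appendix A.2 and fix a policy $\pi$. In this proof, the constants in $O(\cdot)$ depend only on $k$.

*Step 1: the matrix $T(\pi)$.* The average of $v$ over $\{s':s_j'=s_j\}$ is $\mathbb Ev+\chi_j(s)\hat v_j$. Put $w=\omega^2f+\beta\hat v$ and $t(s)=\sum_j\pi(j\mid s)t_j$. The Bellman equation becomes
$$v(s)=\psi(s)t(s)g+\beta\,\mathbb Ev+\sum_j\pi(j\mid s)\chi_j(s)w_j.\tag{2}$$
Define
$$\tau^\pm=t(s^\pm),\qquad a=\tau^+-\tau^-,\qquad\nu_j=\tfrac12\big(\pi(j\mid s^+)-\pi(j\mid s^-)\big),\qquad N_{lj}=\mathbb E\big[\pi(j\mid\cdot)\chi_l\chi_j\big].$$
Recall that $\chi_j(s^\pm)=1$ for all $j\le k$. Averaging (2) against each $\chi_l$, and evaluating it at $s^\pm$, gives
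$$\hat v=\omega ag\mathbf 1+Nw,\qquad y=\tfrac12(\tau^++\tau^-)g+\nu^\top w.$$

Step 2 shows that $R=(I-\beta N)^{-1}$ exists. Then $w=R(\omega^2f+\beta\omega ag\mathbf 1)$ and $\hat v=(w-\omega^2f)/\beta$. Therefore
$$T(\pi)=\begin{pmatrix}\tfrac12(\tau^++\tau^-)+\beta\omega a\,\nu^\top R\mathbf 1&\omega^2\nu^\top R\\ \omega^2aR\mathbf 1&(1-\beta)\beta^{-1}(R-I)\end{pmatrix}.\tag{3}$$

*Step 2: the resolvent.* Let $\mu_j=\mathbb E\,\pi(j\mid\cdot)$, and choose $i$ maximizing $\mu_i$. Put
$$q=1-\mu_i,\qquad h=1-\beta\mu_i\ge q,\qquad\theta=1-\frac qh=\frac{(1-\beta)\mu_i}{h}.$$
Then $\theta\in[0,1]$, and
$$\theta q=\theta h(1-\theta)\le\omega^3(1-\theta).\tag{4}$$

For $u\in\mathbb R^k$, let $\varphi=\sum_j\pi(j\mid\cdot)\chi_ju_j$, so that $(Nu)_l=\mathbb E[\chi_l\varphi]$. The $\chi_l$ are orthonormal. The inequalities of Bessel and Jensen give
$$\|Nu\|^2\le\mathbb E\varphi^2\le\sum_j\mu_ju_j^2\le\mu_i\|u\|^2.$$
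Hence $R$ exists and $\|R\|\le(1-\beta\sqrt{\mu_i})^{-1}\le2/h$. The last step uses $(1-\beta\sqrt{\mu_i})(1+\sqrt{\mu_i})\ge h$.

Write $N=\mu_iE_i+B$, so that $B_{ii}=0$. For $j\ne i$ we have $|B_{lj}|\le\mu_j\le q$. For $l\ne i$, orthogonality gives $B_{li}=-\mathbb E[(1-\pi(i\mid\cdot))\chi_l\chi_i]$, so $|B_{li}|\le q$ as well.

Let $R_0=(I-\beta\mu_iE_i)^{-1}=I+(h^{-1}-1)E_i$. Then
$$R-R_0=\beta R_0BR=\beta RBR_0.$$
The first expression shows that the entries of $R-R_0$ outside row $i$ are $O(q/h)$. The second shows the same for the entries outside column $i$. The remaining entry is $\beta h^{-1}\sum_{l\ne i}B_{il}R_{li}=O(q^2/h^2)$, because $R_{li}=O(q/h)$ for $l\ne i$. Since $q/h=1-\theta\le1$, we obtain
$$R=R_0+O(1-\theta).\tag{5}$$

*Step 3: the four blocks of (3).* Let $q^\pm=1-\pi(i\mid s^\pm)$. Then $\omega(q^++q^-)\le q$ and $|\tau^\pm-t_i|\le q^\pm$. It follows that $|a|$ and $\|\nu\|$ are both at most $\min(1,q/\omega)$.

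By (5), the lower right block is $\theta E_i+O(\omega^3(1-\theta))$. Both off-diagonal blocks are $O(\omega^2\cdot(q/\omega)\cdot h^{-1})=O(\omega(1-\theta))$.

For the upper left entry, use $R=h^{-1}E_i+O(1)$ and $\nu_i=(q^--q^+)/2$. Put $\kappa=\beta\omega(q^+-q^-)/h$, which lies in $[-1,1]$. The entry equals
$$\tau+O(\omega|a|\,\|\nu\|)=\tau+O(\min(\omega,q)),\qquad\text{where}\quad\tau=\frac{1-\kappa}2\tau^++\frac{1+\kappa}2\tau^-\in[0,1].$$
By (4), $\min(\omega,q)\le(1-\theta)\omega+\theta q\le2\omega(1-\theta)$. Also by (4), $\theta|\tau-t_i|\le\theta q/\omega\le\omega^2(1-\theta)$.

Taking $m$ large proves property 2. If $\pi$ plays $i$ everywhere, then $q=0$ and $\theta=1$, so these bounds give $T(\pi)=\operatorname{diag}(t_i,E_i)$. This is property 1. ∎

### Proof of Proposition 2

Let $\Phi$ have $n$ gates, and write $A_i=\Phi(t^{(i)})$. Add $k$ flag coordinates that bypass all constant matrices. Replace gate $l$ by a switch with settings $t_l^{(1)},\dots,t_l^{(k)}$ and accuracy $\varepsilon'\le1$, acting on the coordinate of that gate and on the flags. The resulting family $\mathcal T$ is realizable by Lemma 1. It contains each $\operatorname{diag}(A_i,E_i)$ by property 1 of Lemma 5.

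A member $T$ is a fixed polynomial function of the switch matrices $T_1,\dots,T_n$, each of norm at most $2$. Let $(i_l,\theta_l,\tau_l)$ be the data that Lemma 5 gives for $T_l$. If all $i_l$ are equal, call their value $i$ and put $\lambda=\prod_l\theta_l$. Otherwise put $\lambda=0$ and choose $i$ arbitrarily. In both cases $\lambda\le\theta_l$ for every $l$.

Replacing each $T_l$ by $\operatorname{diag}(\tau_l,\theta_lE_{i_l})$ turns $T$ into $\operatorname{diag}(A,\lambda E_i)$, where $A=\Phi(\tau_1,\dots,\tau_n)$. Each replacement moves $T_l$ by at most $\varepsilon'(1-\lambda)$. Moreover, $\lambda|\tau_l-t_l^{(i)}|\le\varepsilon'(1-\lambda)$ for every $l$.

Polynomials are Lipschitz on bounded sets. So there is a constant $C$, depending only on $\Phi$ and $k$, such that
$$\|T-\operatorname{diag}(A,\lambda E_i)\|\le C\varepsilon'(1-\lambda),\qquad\lambda\|A-A_i\|\le C\varepsilon'(1-\lambda).$$
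Since $\lambda A_i+(1-\lambda)A=A+\lambda(A_i-A)$, it suffices to take $2C\varepsilon'\le\varepsilon$. ∎

### Proof of Proposition 3

By Proposition 1, there is a circuit whose image $Z$ lies in $\operatorname{int}X$ and contains a point $A_i\in\operatorname{int}K_i$ for every $i$. As $Z$ is compact, we can choose $\eta>0$ such that $X$ contains the closed $\eta$-neighbourhood of $Z$, and each $K_i$ contains the closed $\eta$-ball about $A_i$.

Let $Y_i=\{y:A_i+yb_i^\top\in K_i\}$, which is a convex polytope. Let $G$ be the matrix of $x\mapsto(x,b_1^\top x,\dots,b_k^\top x)$. With $\mathcal T$ from Proposition 2, define
$$\mathcal F=\big\{[I_d,y_1,\dots,y_k]\,T\,G:\ y_j\in Y_j,\ T\in\mathcal T\big\}.$$
This family is realizable by Lemma 1 and (F2). The choice $T=\operatorname{diag}(A_i,E_i)$ gives $A_i+y_ib_i^\top$, which proves the first inclusion.

Now take any $M\in\mathcal F$. Let $i,\lambda,A$ be the data of its matrix $T$, and put $M_i=A_i+y_ib_i^\top\in K_i$. By Proposition 2 we can write
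$$M=\lambda M_i+(1-\lambda)A',\qquad\|A'-A\|\le C\varepsilon,$$
where $C$ depends only on the $Y_j$ and $b_j$. (If $\lambda=1$, then $M=M_i$ and we take $A'=A$.) There are two cases.

- If $\lambda\ge\sqrt\varepsilon$, then $\|A-A_i\|\le\sqrt\varepsilon$, so $\|A'-A_i\|\le\sqrt\varepsilon+C\varepsilon$. For small $\varepsilon$ this gives $A'\in K_i$, and then $M\in K_i$ by convexity.
- If $\lambda<\sqrt\varepsilon$, then $\|M-A\|\le\sqrt\varepsilon\operatorname{diam}X+C\varepsilon$. For small $\varepsilon$ this is at most $\eta$, so $M\in X$.

In both cases the required smallness of $\varepsilon$ does not depend on $M$. ∎

### Proof of Theorem 2 and Corollary 1

Apply Proposition 3 with $d'=1$ and all $b_i=1$. It gives $\mathcal F=X$, and Lemma 2 proves the theorem.

For the corollary, embed the complex linearly in some $\mathbb R^d$ and take a regular neighbourhood. This is a compact connected piecewise linear $d$-manifold that deformation retracts to the complex (Rourke & Sanderson, 1972, Chapter 3). It is therefore a solid polytope. ∎

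### Proof of Theorem 3

Let $L(\mathcal V)=Q_c$, and let $L_0$ be the linear part of $L$. Choose policies $\pi,\pi'$ with $L(V^\pi)=(1,0)$ and $L(V^{\pi'})=(0,1)$, such that the set $S$ of states where they differ is as small as possible. This set is nonempty. Put
$$R=(I-\gamma P^\pi)^{-1},\quad R'=(I-\gamma P^{\pi'})^{-1},\quad u_s=L_0Re_s,\quad u_s'=L_0R'e_s,\quad\delta=\frac c{1-c}.$$

Fix $s\in S$, and let $\tilde\pi$ equal $\pi'$ at $s$ and $\pi$ elsewhere. The Bellman equations give
$$V^{\tilde\pi}-V^\pi=R\big(r_{\tilde\pi}-r_\pi+\gamma(P^{\tilde\pi}-P^\pi)V^{\tilde\pi}\big),$$
which is a multiple of $Re_s$. By minimality of $S$, we have $L(V^{\tilde\pi})\ne(1,0)$. By the line theorem, the segment from $(1,0)$ to $L(V^{\tilde\pi})$ lies in $Q_c$. Thus $u_s$ is nonzero and parallel to a segment that leaves $(1,0)$ inside $Q_c$. The same argument applies at $(0,1)$. Hence, for every $s\in S$,
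$$u_s,u_s'\ne0,\qquad|u_{s,2}|\le\delta|u_{s,1}|,\qquad|u'_{s,1}|\le\delta|u'_{s,2}|.\tag{6}$$

Next, $R'=R+RW$ with $W=\gamma(P^{\pi'}-P^\pi)R'$. The rows of $W$ outside $S$ vanish, and every row has $\ell_1$ norm at most $2\gamma/(1-\gamma)$. Therefore $u_s'=u_s+\sum_{j\in S}W_{js}u_j$.

For $l=1,2$, put $U_l=\sum_{s\in S}|u_{s,l}|$ and $U_l'=\sum_{s\in S}|u_{s,l}'|$. With $H=(1+\gamma)/(1-\gamma)$ we obtain $U_l'\le HU_l$, and by symmetry $U_l\le HU_l'$. Combining these with (6),
$$0<U_2'\le HU_2\le H\delta U_1\le H^2\delta U_1'\le H^2\delta^2U_2'.$$
So $H\delta\ge1$, which rearranges to $\gamma\ge1-2c$.

Finally, a shadow of an acyclic MDP is the family of an acyclic block, obtained by dropping the absorbing state. By Lemma 2 it is then a shadow for every discount in $(0,1)$. For $Q_c$ this contradicts the bound just proved. ∎

### Proof of Theorem 4

**Necessity.** Let $X$ be a planar shadow. If it lies in a line, it is a point or a segment, so assume that it does not.

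By Lemma 2 we may take two actions and identify policies with points $t\in[0,1]^n$. Row $s$ of the Bellman system is affine in $t_s$ and involves no other parameter. By Cramer's rule, $X$ is the image of the cube under a map
$$F=(F_1,F_2)/D,$$
where $D>0$ on the cube, and $F_1,F_2,D$ are polynomials of degree at most one in each variable. These properties persist when $X$ is translated.

*Step 1: $X$ is a union of triangles.* The preimage of any line is the zero set of a nonzero polynomial, so it is nowhere dense in the cube. By the polytope theorem, $X$ is a finite union of convex polytopes. The part of $X$ outside the two-dimensional ones lies in finitely many lines. Its preimage is open in the cube and nowhere dense, and hence empty.

We can therefore triangulate $X$ so that every simplex is a face of a triangle. If $\operatorname{int}X$ is connected, then $X$ is solid. Assume from now on that it is not.

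*Step 2: a common factor.* Let $X_1$ be the union of the triangles whose interiors lie in one chosen component of $\operatorname{int}X$, and let $X_2$ be the union of the others. Triangles that share an edge belong to the same component, so $X_1\cap X_2$ is finite. The image of $\Omega=(0,1)^n$ is dense in $X$, so it meets both $X\setminus X_1$ and $X\setminus X_2$. Thus $\Omega\setminus F^{-1}(X_1\cap X_2)$ is disconnected.

By (F3), there is a point $o\in X_1\cap X_2$ such that the greatest common divisor $p$ of $F_1-o_1D$ and $F_2-o_2D$ has a zero in $\Omega$. Translate so that $o=0$. Then
$$F=\frac pD\,G,\qquad G=(G_1,G_2),$$
where $G_1,G_2$ are nonzero and coprime. Degrees in each variable add under multiplication, so *no variable of $p$ occurs in $G$*.

*Step 3: $X$ is star-shaped.* Starting from any $t$, move only the variables of $p$, along a segment, until $p$ vanishes. The vector $G$ stays fixed, so $F$ moves continuously to $0$ within the line $\mathbb R\,G(t)$. Hence $[0,F(t)]\subset X$. It follows that $X$ is a finite union of nondegenerate triangles with a vertex at $0$.

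Let $\Theta\subset S^1$ be the set of directions of nonzero points of $X$. It is a finite union of closed nondegenerate arcs, and $X$ contains all sufficiently short vectors with direction in $\Theta$. If $\Theta$ were connected, these vectors would form a sector or disc with connected interior, meeting the interior of every triangle. Then $\operatorname{int}X$ would be connected. So $\Theta$ is disconnected.

*Step 4: the directions.* By (F3), the set $\Omega\setminus\{G=0\}$ is connected and dense in the cube. Let $J$ be the closure of its image under $G/\|G\|$. Then $J$ is a compact connected subset of $S^1$, and it contains the direction of every nonzero value of $G$ on the cube.

The variables of $p$ and $G$ are disjoint, and $\Theta$ is closed. So $\Theta$ equals $J$, $-J$ or $J\cup(-J)$, according to which signs $p$ takes on the cube. As $\Theta$ is disconnected, $\Theta=J\cup(-J)$ and the two sets are disjoint. Thus $J$ is an arc of length strictly between $0$ and $\pi$. Each triangle from Step 3 lies in the cone over $J$ or in its negative, so $X$ is a bow tie.

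**Sufficiency.** Points and segments are covered by (F2), and solid polytopes by Theorem 2. It remains to realize $X_+\cup(-X_-)$ for fans over a cone $C$.

*Step 1: the thin bow tie.* Consider the block of Appendix A.3 with $x=1$. State 2 allows exactly the relations $v_2=u\beta v_1$ with $u\in[0,1]$. For each $u$, the value $v_1$ ranges over $[-1,\ \delta/(1-\beta^2u)]$. The attainable pairs $(v_1,v_2)$ therefore form
$$\operatorname{conv}\{0,\ \delta(1,0),\ (1,\beta)/\delta\}\ \cup\ -\operatorname{conv}\{0,\ (1,0),\ (1,\beta)\}.$$
After the output map, the family of the block is
$$B_\delta=\operatorname{conv}\{0,e_1,\delta e_2\}\ \cup\ -\operatorname{conv}\{0,\delta e_1,e_2\}.$$

*Step 2: a family of linear maps.* Cut both fans along the boundary rays of all their triangles. Each resulting triangle of either fan then generates the same cone as at least one triangle of the other.

Consider all pairs $(\Delta,\Delta')$ of triangles of $X_+$ and $X_-$ that generate the same cone. Add the pair $(\Delta_0,\Delta_0)$, where $\Delta_0\subset X_+\cap X_-$ is a small triangle with a vertex at $0$ that generates $C$. Choose $\delta$ so small that $\delta\Delta'\subset\Delta$ and $\delta\Delta\subset\Delta'$ for every pair.

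Identify a $2\times2$ matrix with its pair of columns. The products $\Delta\times\Delta'$ are full-dimensional convex polytopes, and the interior of each meets the interior of $\Delta_0\times\Delta_0$. Their union therefore has connected interior.

Apply Proposition 3, listing every product twice, once with $b=e_1$ and once with $b=e_2$. We obtain a realizable family $\mathcal F$ contained in the union of the products. Every point of $X_+$ is the first column of a member of $\mathcal F$, and every point of $X_-$ is the second column of a member.

*Step 3: composition.* By Lemma 1, the set $\mathcal FB_\delta$ is realizable. It contains $X_+\cup(-X_-)$, because $e_1$ and $-e_2$ lie in $B_\delta$. Conversely, if $M=[y_1,y_2]\in\Delta\times\Delta'$, then
$$MB_\delta=\operatorname{conv}\{0,y_1,\delta y_2\}\cup-\operatorname{conv}\{0,\delta y_1,y_2\}\subset\Delta\cup(-\Delta').$$
Hence $\mathcal FB_\delta=X_+\cup(-X_-)$. This set is a shadow by Lemma 2, and so is each of its translates. ∎
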